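# Class 𝔗 Mappings and Monotone Equilibrium Problems in Hilbert Spaces: A Radon–Nikodým Criterion for Convergence with Arbitrary Resolvent Parameters

Claude

*Autonomous unpublished manuscript*

***Abstract*—The viscosity projection scheme of Witthayarat and Kumam seeks a common solution of a monotone equilibrium problem on a closed convex set $C$ and a fixed point problem for class $\mathfrak T$ mappings with condition (Z). Their theorem requires resolvent parameters $r_n$ bounded away from zero. Keeping their assumptions on the problem, we determine the sets $C$ for which some deterministic method needs no condition on $r_n>0$. The criterion is that $C$ has an inner point and that the Banach space spanned by $C$ at this point has the Radon–Nikodým property. If it holds, an extension of their scheme which stores half-spaces converges strongly for every positive sequence $\{r_n\}$. If it fails and $r_n\to0$ fast enough, no deterministic method that accesses the bifunction only through one resolvent value per step converges for all such problems, even weakly. When $C$ has a relative interior point, in particular in finite dimension, we also give an explicit scheme that stores two vectors.**

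***Index Terms*—Class $\mathfrak T$ mapping, Equilibrium problem, Fixed point problem, Resolvent parameters, Radon–Nikodým property.**

## I. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. We write $P_K$ for the metric projection onto $K$, $F(T)$ for the fixed point set of $T$, and $H(x,y)=\{z\in H:\langle z-y,x-y\rangle\le0\}$. The following kinds of mappings will occur.

- $T:H\to H$ is quasi-nonexpansive if $F(T)\ne\emptyset$ and $\|Tx-p\|\le\|x-p\|$ whenever $x\in H$ and $p\in F(T)$.
- $T:H\to H$ belongs to the class $\mathfrak T$ of Bauschke and Combettes [1] if $F(T)\subset H(x,Tx)$ for every $x\in H$.
- $f:H\to H$ is a $\kappa$-contraction if it is Lipschitz with a constant $\kappa\in[0,1)$.

For a bifunction $F:C\times C\to\mathbb R$, let $EP(F)$ be the set of $x\in C$ with $F(x,y)\ge0$ for all $y\in C$. Let $T_r$ denote the resolvent of $F$ (Lemma II.4).

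In 1967, Halpern [2] studied the iteration $x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n$. Moudafi [3] and Xu [4] replaced $u$ by $f(x_n)$, and Maingé [5] treated quasi-nonexpansive mappings. In 2007, Takahashi and Takahashi [6] included an equilibrium problem:
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)ST_{r_n}x_n.\tag{1}$$

In 2013, Dong and He [7] projected the viscosity term onto a half-space, and Witthayarat and Kumam [8] considered
$$u_n=T_{r_n}x_n,\qquad x_{n+1}=\alpha_nP_{H(x_n,S_nu_n)}f(x_n)+(1-\alpha_n)S_nu_n\tag{2}$$
with $S_n\in\mathfrak T$. Their Theorem III.2 asserts strong convergence when $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\sum|\alpha_{n+1}-\alpha_n|<\infty$ and $\liminf r_n>0$. The third condition is known to be unnecessary in related schemes; see Aoyama and Kohsaka [9].

The fourth condition is harder to remove. Brézis and Lions [10] proved weak convergence of the proximal point algorithm under $\sum r_n^2=\infty$. For minimization, Güler [11] obtained convergence of the values under $\sum\sqrt{r_n}=\infty$. Recently, Sulaver [12] proved that (1) converges strongly under $\alpha_n/r_n^2\to0$, if $S$ is strongly quasi-nonexpansive and $I-S$ is demiclosed at zero. For minimization, $\alpha_n/r_n\to0$ suffices there, and both exponents are sharp for (1). This is the closest result known to us. Its hypotheses still force $\sum r_n=\infty$.

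We ask when *every* condition on $\{r_n\}$ can be dropped, with no added assumption on $F$, $S_n$ or $f$. To this end we let the resolvent be evaluated at a point $w_n$ other than $x_n$:
$$\begin{cases}x_1\in H,\quad v_n=T_{r_n}w_n,\quad K_n=H(w_n,v_n),\\ u_n=P_{K_{i(n)}}x_n,\quad 1\le i(n)\le n,\\ x_{n+1}=\alpha_nP_{H(x_n,S_nu_n)}f(x_n)+(1-\alpha_n)S_nu_n.\end{cases}\tag{3}$$
For $w_n=x_n$ and $i(n)=n$, this is (2).

The answer is a geometric condition (R) on $C$ (Definition II.2). Theorem III.4 contains the theorem of [8] and shows that, under (R), a choice of $w_n$ and $i(n)$ makes (3) converge for all positive $r_n$. Theorem III.5 gives an explicit scheme for sets with a relative interior point. Theorem III.7 shows that no deterministic method can dispense with (R).

Several ideas in the proofs have earlier sources. Lemma III.1 is a form of Rockafellar's local boundedness theorem [13], and the averaging in Theorem III.5 goes back to Bruck [14]. Lemma III.2 is akin to the separable reduction of Fabian and Godefroy [15], and it uses an ordinal rank as in [16]. Theorem III.7 uses the resisting oracle technique of Nemirovski and Yudin [17]; finite-horizon lower bounds for proximal methods appear in [18], [19]. A different infinite game was connected with the Radon–Nikodým property by Deville and Matheron [20].

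## II. Preliminaries

**Definition II.1.** A sequence $\{S_n\}$ with a common fixed point satisfies condition (Z) if, for every bounded $\{x_n\}$ with $\|x_n-S_nx_n\|\to0$, all weak cluster points of $\{x_n\}$ lie in $\bigcap_nF(S_n)$.

The same implication then holds along subsequences, since a common fixed point can be placed at the omitted indices.

We use the standard assumptions on $F$:

(A1) $F(x,x)=0$ for $x\in C$;

(A2) $F(x,y)+F(y,x)\le0$ for $x,y\in C$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$ for $x,y,z\in C$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous for $x\in C$.

Call $(F,\{S_n\},f)$ *admissible* if $F$ satisfies (A1)–(A4), $\{S_n\}\subset\mathfrak T$ satisfies (Z), $f$ is a $\kappa$-contraction, and
$$\mathfrak F:=\bigcap_nF(S_n)\cap EP(F)\neq\emptyset .$$
These are the assumptions of [8]. The set $\mathfrak F$ is closed and convex, by Lemma II.4 and the identity $F(S_n)=\bigcap_xH(x,S_nx)$. Hence there is a unique $z=P_{\mathfrak F}f(z)$, and
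$$\langle f(z)-z,x-z\rangle\le0\qquad(x\in\mathfrak F).\tag{4}$$

**Definition II.2.** A point $p\in C$ is an *inner point* if for every $x\in C$ there is $s>0$ with $p+s(p-x)\in C$. For such $p$, put
$$B_p=\{h\in H:\|h\|\le1,\ p\pm h\in C\},\qquad X_p=\bigcup_{m\ge1}mB_p,$$
and give $X_p$ the norm $|\cdot|$ whose closed unit ball is $B_p$. The set $C$ satisfies *condition (R)* if it has an inner point $p$ such that $X_p$ has the Radon–Nikodým property (RNP).

A *relative interior point* of $C$ is an interior point relative to the closed affine hull of $C$. Such a point is an inner point.

**Definition II.3.** Fix $C$ and $\{r_n\}\subset(0,\infty)$. A *method* is a deterministic rule which, at step $n$, selects $w_n\in H$, receives $T_{r_n}w_n$, and outputs $x_{n+1}\in H$. Its choices may depend in any way on $C$, $\{r_k\}$, $\{S_k\}$, $f$ and the values already received. It has no other access to $F$.

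**Lemma II.4** ([21], [22]). *Let $F$ satisfy (A1)–(A4). For $r>0$ and $w\in H$ there is a unique $v=T_rw\in C$ with*
$$rF(v,y)\ge\langle w-v,y-v\rangle\qquad(y\in C).\tag{5}$$
*The set $EP(F)$ is closed, convex and contained in $H(w,T_rw)$. A point $x\in C$ lies in $EP(F)$ if and only if $F(y,x)\le0$ for all $y\in C$.*

**Lemma II.5.** *Let $p$ be an inner point, and let $B_p^\circ=\{a\in H:\langle a,h\rangle\le1\text{ for all }h\in B_p\}$.*

1. *$X_p$ is a Banach space and $|h|=\sup_{a\in B_p^\circ}\langle a,h\rangle$. Up to an equivalent norm, $X_p$ does not depend on $p$.*
2. *$X_p$ has the RNP if and only if every nonempty subset of $B_p$ has nonempty relatively weakly open subsets of arbitrarily small $|\cdot|$-diameter. Here and below, "weakly" refers to $H$.*
3. *There is $M$ such that $|x-p|\le M(1+\|x-p\|)$ for all $x\in C$.*

*Proof:* Take $p=0$. Let $Y$ be the Banach space obtained from $H$ with the seminorm $a\mapsto\sup_{h\in B_p}\langle a,h\rangle$ by factoring out the kernel and completing. The seminorm is at most $\|\cdot\|$, so the Riesz and bipolar theorems give $Y^*=X_p$ isometrically. On $B_p$ the weak\* topology is the weak topology of $H$. As a set, $X_p=\operatorname{span}(C-C)$, and the closed graph theorem completes item 1.

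Item 2 is now the following theorem of Namioka–Phelps and Stegall [23], [24]: a dual Banach space has the RNP if and only if every nonempty subset of its unit ball has nonempty relatively weak\* open subsets of arbitrarily small norm diameter.

For item 3 it suffices to bound $|\cdot|$ on $\{x\in C:\|x\|\le1\}$. Suppose that this set contains points $x_k$ with $|x_k|\ge4^k$. Put $x=\sum_k2^{-k}x_k\in C$ and choose $s>0$ with $-sx\in C$. Then
$$-\frac{s\,2^{-k}}{1+s}\,x_k=\frac1{1+s}(-sx)+\frac s{1+s}(x-2^{-k}x_k)\in C.$$
Hence $|x_k|\le2^k(1+s)/s$ for all $k$, a contradiction. ■

The next lemma is a standard one; compare [25].

**Lemma II.6.** *Let $a_n,d_n\ge0$ and $c_n\in[0,1]$, with $c_n\to0$ and $\sum c_n=\infty$. Let $\{b_n\}$ be bounded above, and suppose that for large $n$*
$$a_{n+1}\le(1-c_n)a_n+c_nb_n-d_n.$$
*If $\limsup_kb_{n_k}\le0$ along every subsequence with $d_{n_k}\to0$, then $a_n\to0$.*

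*Proof:* Given $\varepsilon>0$, there is $\delta>0$ such that, for large $n$, $b_n>\varepsilon$ implies $d_n\ge\delta$. Thus eventually $c_nb_n-d_n\le c_n\varepsilon$, and so $a_{n+1}-\varepsilon\le(1-c_n)(a_n-\varepsilon)$. Hence $\limsup a_n\le\varepsilon$. ■

**Lemma II.7.** *Let $z\in H(x,u)\cap H(u,y)$, $b\in H$ and $q=P_{H(x,y)}b$. Then $\|q-y\|\le\|b-y\|$ and*
$$\langle q-y,y-z\rangle\le\langle b-y,y-z\rangle+\tfrac14\|b-y\|\,\|x-y\|.$$

*Proof:* The first claim holds because $y\in H(x,y)$. Next,
$$\begin{aligned}\langle x-y,z-y\rangle&=\langle x-u,z-u\rangle+\langle u-y,z-y\rangle+\langle x-u,u-y\rangle\\&\le\langle x-u,u-y\rangle\le\tfrac14\|x-y\|^2.\end{aligned}$$
Also $q=b-\tau(x-y)$ with $\tau\ge0$ and $\tau\|x-y\|\le\|b-y\|$. These two facts give the second claim. ■

The point $z$ need not lie in $H(x,y)$: take $x=(2,0)$, $u=(1,1)$, $y=(0,1)$ and $z=0$. The argument in [8] uses this inclusion, as well as nonexpansiveness of $S_n$, so we do not rely on it.

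Finally, for a $\kappa$-contraction $f$ and any $x,y,z\in H$, expanding the inner product gives
$$\begin{aligned}\langle f(x)-y,y-z\rangle\le{}&\langle f(z)-z,x-z\rangle-(1-\kappa)\|x-z\|^2\\&+\|x-y\|\big(\|f(x)-x\|+\|y-z\|\big).\end{aligned}\tag{6}$$

## III. Main result

**Lemma III.1.** *Let $F$ satisfy (A1)–(A4), let $p$ be an inner point of $C$, and let $U\subset C$ be nonempty and bounded. There are $\eta\in(0,1]$ and $M>0$ such that $F(u,y)\le M$ for all $u\in U$ and $y\in p+\eta B_p$.*

*Proof:* The function $\Psi(y)=\sup_{u\in U}F(u,y)$ is convex and lower semicontinuous on $C$. It is finite, since $F(u,y)\le-F(y,u)$ and $F(y,\cdot)$ is bounded below on bounded sets. So the set
$$\{h\in B_p:\Psi(p\pm h)\le\Psi(p)+1\}$$
is closed, convex, symmetric and absorbing in the Banach space $X_p$. By Baire's theorem it contains some $\eta B_p$. ■

The scheme (3) commutes with translations. Under (R) we therefore take $p=0$ and write $B=B_0$, $X=X_0$. Let $H_0$ be the closed linear span of all the vectors $x_n,w_n,v_n$. We need the following two properties.

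(P1) $\{w_n\}$ is dense in $H_0$.

(P2) For all $x\in X$ and $\varepsilon>0$, some $w_n$ lies in $x+\varepsilon B+H_0^\perp$.

If $H$ and $X$ are separable, we can fix $\{w_n\}$ in advance by interlacing a dense sequence of $H$ with a dense sequence of $X$. In general we choose $w_n$ adaptively.

**Lemma III.2.** *Assume (R). There is a rule, depending only on $C$, which selects $w_n$ from $x_1,\dots,x_n$ and $w_k,v_k$ $(k<n)$ so that (P1) and (P2) hold, whatever the vectors $x_n,v_n$ are.*

*Proof:* Fix $j\in\mathbb N$. Define decreasing weakly compact sets $A_\xi$ by transfinite induction, starting from $A_0=B$ and taking intersections at limit ordinals. If $A_\xi\ne\emptyset$, obtain $A_{\xi+1}$ by removing a nonempty relatively weakly open subset of $|\cdot|$-diameter at most $1/j$. Lemma II.5 allows this, and $A_\xi$ is eventually empty.

Let $K\subset B$ be nonempty and weakly closed. By compactness there is a largest ordinal $\xi(K)$ with $K\cap A_{\xi(K)}\ne\emptyset$. This intersection misses $A_{\xi(K)+1}$, so its diameter is at most $1/j$. Fix a point $d_j(K)$ in it.

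For a finite set $E\subset H$, an *$E$-box* is a nonempty set
$$\{h\in B:\langle e,h\rangle\in J_e\text{ for all }e\in E\},$$
where the $J_e$ are closed intervals with rational endpoints. Fix a sequence $\Gamma(E)$ that lists all rational linear combinations of $E$ and all points $m\,d_j(K)$, where $m,j\in\mathbb N$ and $K$ is an $E$-box. Let $E_n$ consist of $x_1,\dots,x_n$ and $w_k,v_k$ $(k<n)$. If $n=2^{k-1}(2i-1)$, then $k\le n$, and we let $w_n$ be the $i$th term of $\Gamma(E_k)$. Every term of every $\Gamma(E_k)$ is selected, so (P1) holds.

Let $x\in B$ and fix $j$. Choose decreasing $E_n$-boxes $Z_n\ni x$ whose defining intervals have length at most $1/n$. Then $\bigcap_nZ_n=B\cap(x+H_0^\perp)$. The ordinals $\xi(Z_n)$ are nonincreasing, so they eventually equal some $\xi$. By compactness there is $x'\in A_\xi\cap\bigcap_nZ_n$. For large $n$, both $x'$ and $d_j(Z_n)$ lie in $Z_n\cap A_\xi$. Hence
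$$d_j(Z_n)\in x+j^{-1}B+H_0^\perp .$$
Multiplying by $m$ and taking $j\ge m/\varepsilon$ gives (P2) for all points of $mB$. ■

The next lemma shows that the half-spaces $K_n$ identify solutions, however small the $r_n$ are.

**Lemma III.3.** *Let $0$ be an inner point of $C$, let $F$ satisfy (A1)–(A4), and let $v_n=T_{r_n}w_n$ with arbitrary $r_n>0$. If (P1) and (P2) hold, then*
$$H_0\cap\bigcap_nH(w_n,v_n)\subset EP(F).$$

*Proof:* Let $x$ belong to the left side. Then $\|v_n-x\|\le\|w_n-x\|$ for all $n$. Since $v_n\in C$, (P1) gives $x\in C$.

Suppose that $x\notin EP(F)$. By Lemma II.4, $F(y,x)>0$ for some $y\in C$. By (A4) and (A2) there are $c,\delta>0$ such that $F(u,y)\le-c$ on $U=\{u\in C:\|u-x\|\le\delta\}$. Take $\eta,M$ from Lemma III.1, and $t\in(0,1)$ with $tM<(1-t)c$. Put $Y=(1-t)y+t\eta B\subset C$. By convexity,
$$F(u,y')<0\qquad(u\in U,\ y'\in Y).\tag{7}$$

Choose $s\in(0,1)$ with $s\|y'-x\|\le\delta$ for all $y'\in Y$. The set $(1-s)x+sY$ is a ball of $X$. By (P2), there are $n$ and $y'\in Y$ with
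$$w_n-(1-s)x-sy'\in H_0^\perp .$$
Then $w_n-x=sP_{H_0}(y'-x)$, so $\|w_n-x\|\le\delta$ and $v_n\in U$. The vector $g=w_n-v_n$ lies in $H_0$, and $\langle g,x-v_n\rangle\le0$. Hence (5) and (7) give
$$\|g\|^2=(1-s)\langle g,x-v_n\rangle+s\langle g,y'-v_n\rangle\le s\,r_nF(v_n,y')<0,$$
which is impossible. ■

**Theorem III.4.** *Let $(F,\{S_n\},f)$ be admissible. Let $\{x_n\}$ be generated by (3), where $\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Assume one of the following.*

*(a) $C$ is arbitrary, $\liminf r_n>0$, $w_n=x_n$ and $i(n)=n$.*

*(b) $C$ satisfies (R) and $\{r_n\}\subset(0,\infty)$ is arbitrary. The $w_n$ satisfy (P1) and (P2), for instance by Lemma III.2, and $K_{i(n)}$ is farthest from $x_n$ among $K_1,\dots,K_n$.*

*Then $\{x_n\}$ converges strongly to $z=P_{\mathfrak F}f(z)$.*

*Proof:* In this proof and the next, $M$ denotes constants independent of $n$. Put
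$$y_n=S_nu_n,\quad q_n=P_{H(x_n,y_n)}f(x_n),\quad t_n=\langle f(z)-z,x_n-z\rangle,$$
$$a_n=\|x_n-z\|^2,\qquad D_n=\|x_n-u_n\|^2+\|u_n-y_n\|^2.$$

**Step 1.** We derive a recursion. Since $z\in K_{i(n)}$ and $S_n\in\mathfrak T$, we have $z\in H(x_n,u_n)\cap H(u_n,y_n)$. Therefore $\|y_n-z\|^2\le a_n-D_n$. Also $\|x_n-y_n\|^2\le2D_n$, and
$$a_{n+1}=\|y_n-z\|^2+2\alpha_n\langle q_n-y_n,y_n-z\rangle+\alpha_n^2\|q_n-y_n\|^2.$$
Each of $\|f(x_n)-y_n\|$, $\|f(x_n)-x_n\|$ and $\|y_n-z\|$ is at most $M\sqrt{1+a_n}$. So Lemma II.7 and (6) give
$$a_{n+1}\le a_n-D_n+2\alpha_n\big(t_n-(1-\kappa)a_n\big)+M\alpha_n\sqrt{D_n(1+a_n)}+M\alpha_n^2(1+a_n).$$
By Young's inequality and $\alpha_n\to0$, for large $n$,
$$a_{n+1}\le\big(1-(1-\kappa)\alpha_n\big)a_n+\alpha_n(2t_n+M\alpha_n)-\tfrac12D_n.\tag{8}$$

**Step 2.** We show that $\{x_n\}$ is bounded. Insert $2t_n\le\frac{1-\kappa}2a_n+M$ into (8). This gives $a_{n+1}\le(1-\frac{1-\kappa}2\alpha_n)a_n+M\alpha_n$ for large $n$, and boundedness follows by induction.

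**Step 3.** Suppose that $D_{n_k}\to0$ and $x_{n_k}\rightharpoonup\bar x$. We show that $\bar x\in\mathfrak F$. We have $u_{n_k}\rightharpoonup\bar x$ and $u_{n_k}-S_{n_k}u_{n_k}\to0$, so (Z) gives $\bar x\in\bigcap_nF(S_n)$.

In case (a), $u_n=T_{r_n}x_n\in C$, so $\bar x\in C$. For $y\in C$, (A2) and (5) give
$$F(y,u_n)\le\|x_n-u_n\|\,\|y-u_n\|/r_n .$$
By (A4), $F(y,\bar x)\le0$. Thus $\bar x\in EP(F)$.

In case (b), fix $i$. For $n_k\ge i$ we have $\operatorname{dist}(x_{n_k},K_i)\le\|x_{n_k}-u_{n_k}\|\to0$, so $\bar x\in K_i$. Since also $\bar x\in H_0$, Lemma III.3 gives $\bar x\in EP(F)$.

**Step 4.** By Steps 2 and 3 and (4), $\limsup_kt_{n_k}\le0$ whenever $D_{n_k}\to0$. Lemma II.6, applied to (8), yields $a_n\to0$. ■

In case (b) all the half-spaces are stored, and the rule of Lemma III.2 is not constructive. Both drawbacks can be avoided when $C$ has a relative interior point.

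**Theorem III.5.** *Suppose that $C$ has a relative interior point, and let $Q$ be its closed affine hull. Let $(F,\{S_n\},f)$ be admissible and let $\{r_n\}\subset(0,\infty)$ be arbitrary. Let $\alpha_n,\theta_n\in(0,1]$ satisfy*
$$\alpha_n\to0,\qquad\theta_n/\alpha_n\to0,\qquad\sum\alpha_n\theta_n=\infty,$$
*for example $\alpha_n=n^{-1/3}$ and $\theta_n=n^{-2/3}$. For $x_1\in H$ and $u_1\in Q$, define*
$$\begin{cases}v_n=T_{r_n}u_n,\quad m_n=\max\{\min\{1,r_n\},\|u_n-v_n\|\},\quad g_n=(u_n-v_n)/m_n,\\ u_{n+1}=P_Q\big(u_n+\theta_n(x_n-u_n-g_n)\big),\\ x_{n+1}=(1-\theta_n)x_n+\theta_n\big(\alpha_nP_{H(u_n,S_nu_n)}f(x_n)+(1-\alpha_n)S_nu_n\big).\end{cases}\tag{9}$$
*Then $\{x_n\}$ and $\{u_n\}$ converge strongly to $z=P_{\mathfrak F}f(z)$.*

*Proof:* Define $y_n,t_n$ as before. Put $q_n=P_{H(u_n,y_n)}f(x_n)$, $\beta_n=\alpha_n\theta_n$ and
$$V_n=\|x_n-z\|^2+\|u_n-z\|^2,\qquad D_n=\|x_n-u_n\|^2+\|u_n-y_n\|^2+\frac{\|u_n-v_n\|^2}{m_n}.$$

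**Step 1.** We derive a recursion and prove boundedness. Since $z\in H(u_n,v_n)$, we have $\langle g_n,u_n-z\rangle\ge\|u_n-v_n\|^2/m_n$. Moreover,
$$\begin{aligned}2\langle x_n-u_n,u_n-z\rangle&=\|x_n-z\|^2-\|u_n-z\|^2-\|x_n-u_n\|^2,\\ 2\langle y_n-x_n,x_n-z\rangle&\le\|y_n-z\|^2-\|x_n-z\|^2\\&\le\|u_n-z\|^2-\|u_n-y_n\|^2-\|x_n-z\|^2.\end{aligned}$$
Expanding the squares in $V_{n+1}$ and using $\|g_n\|\le1$, we get
$$V_{n+1}\le V_n-\theta_nD_n+2\beta_n\langle q_n-y_n,x_n-z\rangle+M\theta_n^2(1+V_n).$$
Lemma II.7 with $x=u=u_n$, together with (6) and $\|x_n-y_n\|^2\le 2D_n$, gives
$$\langle q_n-y_n,x_n-z\rangle\le t_n-(1-\kappa)\|x_n-z\|^2+M\sqrt{D_n(1+V_n)}.$$
Also $3\|x_n-z\|^2\ge V_n-2D_n$. Put $c=(1-\kappa)/2$. By Young's inequality, for large $n$,
$$V_{n+1}\le(1-c\beta_n)V_n+\beta_n(2t_n+\varepsilon_n)-\tfrac12\theta_nD_n,\tag{10}$$
where $\varepsilon_n=M(\alpha_n+\theta_n/\alpha_n)\to0$. As in Step 2 above, $\{V_n\}$ is bounded. Hence $x_n,u_n,v_n,y_n,q_n$ and $m_n$ are bounded, and $\|u_n-v_n\|\le M\sqrt{D_n}$.

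**Step 2.** We study blocks of indices. Split $\mathbb N$ into consecutive blocks $I_k=\{n_k,\dots,n_{k+1}-1\}$ with $1\le\sum_{I_k}\theta_n<2$. In Steps 2 and 3, $k$ runs through a subsequence along which
$$\sum_{I_k}\theta_nD_n\to0\qquad\text{and}\qquad x_{n_k}\rightharpoonup\bar x.$$
By the Cauchy–Schwarz inequality, $\sum_{I_k}\theta_n\sqrt{D_n}\to0$. From (9),
$$\|x_{n+1}-x_n\|\le M\theta_n(\sqrt{D_n}+\alpha_n),$$
so the variation of $x_n$ over $[n_k,n_{k+1}]$ tends to $0$.

The numbers $e_n=\|x_n-u_n\|$ satisfy $|e_{n+1}-e_n|\le M\theta_n$. Hence $|e_{n+1}^2-e_n^2|\le M\theta_n(\sqrt{D_n}+\theta_n)$, and the variation of $e_n^2$ also tends to $0$. Since $\min_{I_k}D_n\to0$, we conclude that
$$\max_{n_k\le n\le n_{k+1}}\big(\|x_n-x_{n_k}\|+\|u_n-x_{n_k}\|\big)\to0.\tag{11}$$
Applying (Z) at indices where $\min_{I_k}D_n$ is attained gives $\bar x\in\bigcap_nF(S_n)$.

**Step 3.** We show that $\bar x\in EP(F)$. For $y\in C$,
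$$\|u_{n+1}-y\|^2\le\|u_n-y\|^2+2\theta_n\langle x_n-u_n-g_n,u_n-y\rangle+M\theta_n^2.$$
Summing over $I_k$ and using (11), we obtain
$$\limsup_k\sum_{I_k}\theta_n\langle g_n,u_n-y\rangle\le0.\tag{12}$$

Put $\sigma_n=\min\{1,r_n\}/m_n\in(0,1]$. By (5),
$$-\sigma_nF(v_n,y)\le\min\{1,1/r_n\}\,\langle g_n,v_n-y\rangle .$$
We always have $\langle g_n,v_n-u_n\rangle\le0$, and $\|g_n\|\le\|u_n-v_n\|$ when $r_n>1$. Therefore, for all $n$ and all $y\in C$,
$$\sigma_nF(y,v_n)\le-\sigma_nF(v_n,y)\le\langle g_n,u_n-y\rangle+\|u_n-v_n\|\,\|v_n-y\|.\tag{13}$$

Let $p$ be a relative interior point. Since $g_n\in Q-p$ and $\|g_n\|\le1$, Lemma III.1 gives $\eta>0$ such that $p+\eta g_n\in C$ and $F(v_n,p+\eta g_n)\le M$ for all $n$. Take $y=p+\eta g_n$ in (13). Either $\sigma_n=1$ or $\|g_n\|=1$, so
$$\eta\le\eta\sigma_n+\eta\|g_n\|^2\le M\sigma_n+\langle g_n,u_n-p\rangle+M\sqrt{D_n}.$$
Multiply by $\theta_n$, sum over $I_k$, and use (12) with $y=p$. It follows that $\Sigma_k=\sum_{I_k}\theta_n\sigma_n$ satisfies $\liminf_k\Sigma_k>0$.

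Now let $\bar v_k=\Sigma_k^{-1}\sum_{I_k}\theta_n\sigma_nv_n\in C$. By (11) and $\sum_{I_k}\theta_n\|u_n-v_n\|\to0$, we have $\bar v_k\rightharpoonup\bar x$, so $\bar x\in C$. For each $y\in C$, convexity, (13) and (12) give $\limsup_kF(y,\bar v_k)\le0$. Hence $F(y,\bar x)\le0$, and $\bar x\in EP(F)$ by Lemma II.4.

**Step 4.** Put
$$c_k=1-\prod_{I_k}(1-c\beta_n),\qquad b_k=\frac1c\max_{I_k}(2t_n+\varepsilon_n),\qquad d_k=\frac{1-c_k}2\sum_{I_k}\theta_nD_n.$$
Iterating (10) gives $V_{n_{k+1}}\le(1-c_k)V_{n_k}+c_kb_k-d_k$ for large $k$. Here $c_k\to0$ because $\alpha_n\to0$, and $\sum c_k=\infty$ because $\sum\beta_n=\infty$. By Steps 2 and 3, (11) and (4), $\limsup b_k\le0$ along every subsequence with $d_k\to0$. Lemma II.6 gives $V_{n_k}\to0$. Finally, (10) gives $\max_{I_k}V_n\le V_{n_k}+M\max_{I_k}\alpha_n\to0$. ■

We now prove that (R) is necessary. Translate $C$ so that $0\in C$, and so that $0$ is an inner point if $C$ has one. Put $\epsilon_n=2^{-n-3}$ and $C'=\{x\in C:\|x\|\le3\}$.

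**Lemma III.6.** *Suppose that $C$ does not satisfy (R). There are constants $M\ge0$ and $L_n>0$, and a rule, all depending only on $C$, with the following property. At each stage $n=1,2,\dots$ the rule receives a set $G_n\subset C'$ of at most $n$ points and returns an $L_n$-Lipschitz affine function $\ell_n:H\to\mathbb R$. Whatever sets it receives:*

1. *$|\ell_n|\le\epsilon_n$ on $G_n$, and $0\le\ell_n(0)\le\epsilon_n$;*
2. *$\ell_n(x)\ge-M(1+\|x\|)$ for all $x\in C$;*
3. *some $h\in C$ with $\|h\|\le1$ satisfies $\ell_n(h)\ge2$ for all $n$.*

*Proof:* **Case 1: $C$ has no inner point.** Fix $n$ and $v\in C'$. There is $y\in C$ with $v+s(v-y)\notin C$ for every $s>0$. For each $s$, separation gives a continuous affine function $\ell$, nonnegative on $C$, with $(1+s)\ell(v)<s\ell(y)$.

Put $m=\max\{1,\|y\|\}$ and $h'=y/m\in C$. Since $\ell(0)\ge0$, we have $0\le\ell(v)<sm\,\ell(h')$. Taking $s$ small and rescaling $\ell$, we obtain
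$$\ell\ge0\text{ on }C,\qquad\|h'\|\le1,\qquad\ell(h')=2^{n+1},\qquad\ell(v)<\frac{\epsilon_n}{n+1}.$$

As $v$ varies, the weakly open sets $\{\ell<\epsilon_n/(n+1)\}$ cover the weakly compact set $C'$. Fix a finite subcover, and let $L_n$ bound the Lipschitz constants of its functions. Given $G_n$, choose a pair $(\ell_n,h_n)$ from the subcover whose open set contains the barycentre of $G_n\cup\{0\}$. Nonnegativity on $C$ gives item 1, item 2 with $M=0$, and item 3 with $h=\sum_n2^{-n}h_n$.

**Case 2: $0$ is an inner point and $X_0$ lacks the RNP.** Write $B=B_0$. By Lemma II.5 there are a nonempty $W\subset B$ and $\varepsilon>0$ such that every nonempty relatively weakly open subset of $W$ has $|\cdot|$-diameter greater than $4\varepsilon$. Call these subsets *pieces*.

Every piece contains two pieces $U',U''$ such that, for some $a\in B^\circ$, $\langle a,h'-h''\rangle>4\varepsilon$ for all $h'\in U'$ and $h''\in U''$. Repeat this splitting. For every piece $U$ and every $n$, we can then fix points $h_1,\dots,h_N\in U$, with $N>(2+1/\varepsilon)^n$, and a finite set $\Lambda\subset B^\circ$ such that
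$$q(h_i-h_j)>4\varepsilon\quad(i\ne j),\qquad\text{where }q(x)=\max_{a\in\Lambda}|\langle a,x\rangle|.$$
Define the pieces $U_i=\{h\in U:q(h-h_i)<\varepsilon/2\}$.

If $E\subset H$ is a subspace of dimension at most $n$, then some $h_i$ has $q$-distance at least $\varepsilon$ from $E$. Otherwise, since $q(h_i)\le1$, the normed space $E/(E\cap\ker q)$ would contain $N$ disjoint balls of radius $\varepsilon$ inside a ball of radius $1+2\varepsilon$. Comparing volumes would give $N\le(2+1/\varepsilon)^n$.

The rule starts with the piece $W$. At stage $n$, with current piece $U$, take $E=\operatorname{span}G_n$ and choose such an $h_i$. By the Hahn–Banach theorem there is a linear functional $\lambda$ on $H$ with
$$|\lambda|\le q,\qquad\lambda|_E=0,\qquad\lambda(h_i)\ge\varepsilon .$$
Return $\ell_n=4\lambda/\varepsilon$ and make $U_i$ the current piece. Note that $\ell_n\ge2$ on $U_i$.

Only finitely many pieces, and hence finitely many seminorms $q$, can occur at stage $n$. This gives a bound $L_n$ independent of the sets received. Item 1 is clear. Item 2 follows from $q\le|\cdot|$ on $X_0$ and Lemma II.5(3). The chosen pieces are nested, so any weak cluster point of the chosen points $h_i$ satisfies item 3. ■

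**Theorem III.7.** *Suppose that $C$ does not satisfy (R). There is a sequence $\{\bar r_n\}\subset(0,\infty)$, depending only on $C$, with the following property. Let $0<r_n\le\bar r_n$ and $S_n=I$ for all $n$, and let $f$ be any contraction. For every method there is a lower semicontinuous convex function $\varphi:C\to\mathbb R$ with a unique minimizer such that, for $F(x,y)=\varphi(y)-\varphi(x)$, the outputs do not converge weakly to that minimizer.*

Such data are admissible, and $\mathfrak F$ consists of the minimizer alone.

*Proof:* Take $M$, $L_n$ and the rule from Lemma III.6. We may assume that $3M+1\le L_1\le L_2\le\cdots$. Put
$$\bar r_n=\epsilon_n/L_n^2,\qquad\delta_n=\tfrac12+2^{-n},\qquad\psi_0(x)=(3M+1)(\|x\|-1).$$

**Step 1.** We construct answers to the method. When it selects $w_n$, put $p_n=P_Cw_n$ and give the rule the set $G_n=\{v_1,\dots,v_{n-1},p_n\}\cap C'$. Define
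$$\psi_n=\max\{\psi_{n-1},\delta_n-\ell_n\},\qquad v_n=\operatorname*{argmin}_{x\in C}\Big\{r_n\psi_n(x)+\tfrac12\|x-w_n\|^2\Big\},$$
and answer $v_n$. The function $\psi_n$ is convex and $L_n$-Lipschitz. The optimality conditions for $v_n$ and $p_n$ give $\|v_n-p_n\|^2\le r_n(\psi_n(p_n)-\psi_n(v_n))$. Hence
$$\|v_n-p_n\|\le r_nL_n\le\epsilon_n/L_n\le1.\tag{14}$$

**Step 2.** We define two problems. Take $h$ from item 3 of Lemma III.6. By item 1, $h\ne0$. The distinct points $z_1=h$ and $z_2=h/2$ lie in $C$, have norm at most $1$, and satisfy $\ell_n(z_j)\ge1\ge\delta_n$ for all $n$. For $j=1,2$, put
$$\varphi_j(x)=\max\Big\{\sup_n\psi_n(x),\ \tfrac18\|x-z_j\|\Big\}\qquad(x\in C).$$
This function is convex and lower semicontinuous, and it is finite by item 2. Since $\varphi_j(z_j)=0$, its unique minimizer is $z_j$.

**Step 3.** We show that $\varphi_j(v_n)=\psi_n(v_n)$ for all $n$ and $j$. If $\|v_n\|\ge2$, then $\psi_0(v_n)$ is at least $1+M(1+\|v_n\|)$ and at least $\frac18(\|v_n\|+1)$. So it dominates every term in the definition of $\varphi_j(v_n)$.

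If $\|v_n\|<2$, then $p_n\in G_n$ by (14). Hence $|\ell_n(v_n)|\le2\epsilon_n$, and
$$\psi_n(v_n)\ge\delta_n-2\epsilon_n=\tfrac12+\tfrac34\,2^{-n}.$$
For $m>n$ we have $v_n\in G_m$, so
$$\delta_m-\ell_m(v_n)\le\delta_m+\epsilon_m\le\tfrac12+\tfrac9{16}\,2^{-n}.$$
Also $\frac18\|v_n-z_j\|\le\frac38$. This proves the claim.

**Step 4.** We have $\varphi_j\ge\psi_n$ on $C$, with equality at $v_n$. So $v_n$ also minimizes $r_n\varphi_j+\frac12\|\cdot-w_n\|^2$ over $C$. That is, $v_n=T_{r_n}w_n$ for both bifunctions $\varphi_j(y)-\varphi_j(x)$. By induction, the method makes the same selections and produces the same outputs on both problems. These outputs cannot converge weakly to both $z_1$ and $z_2$. ■

Theorems III.4 and III.7 together give the criterion.

**Corollary III.8.** *For a nonempty closed convex subset $C$ of a real Hilbert space, the following are equivalent, with methods understood as in Definition II.3.*

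1. *$C$ satisfies (R).*
2. *For every $\{r_n\}\subset(0,\infty)$, some method converges strongly to $z=P_{\mathfrak F}f(z)$ for all admissible data.*
3. *For every $\{r_n\}\subset(0,\infty)$, some method converges weakly to a point of $\mathfrak F$ for all admissible data.*

Reflexive spaces and $\ell_1$ have the RNP, while $L^\infty[0,1]$ does not [26]. This gives the following examples.

- Every set with a relative interior point satisfies (R), since $X_p$ is then isomorphic to a Hilbert space. This covers $C=H$ and every finite-dimensional $C$.
- In $L^2[0,1]$, the set $\{x:\|x\|_{L^q}\le1\}$ has $X_0=L^q[0,1]$. It satisfies (R) for $2\le q<\infty$ and fails (R) for $q=\infty$.
- In $\ell_2$, the set $\{x:\sum|x_k|\le1\}$ satisfies (R), since $X_0=\ell_1$. The simplex $\{x\ge0:\sum x_k\le1\}$ and the cone $\{x\ge0\}$ fail (R), because they have no inner point. Indeed, given $p$, choose $k_1<k_2<\cdots$ with $p_{k_j}\le4^{-j}$, and let $x$ have entries $2^{-j}$ at $k_j$ and $0$ elsewhere. Then $p+s(p-x)$ has a negative entry for every $s>0$.

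## IV. Numerical test

**Example.** We take the bifunction used in [8]: $H=\mathbb R$, $C=[-1,1]$ and $F(x,y)=-2x^2+xy+y^2$. Then $EP(F)=\{0\}$ and $T_rx=x/(1+3r)$ for $x\in C$. Let $S_n=I$, $f\equiv1$ and $x_1=1$, and use the summable parameters $r_n=1/(3n(n+2))$.

In scheme (2), $H(x_n,u_n)=(-\infty,u_n]$, so $x_{n+1}=u_n$ for every choice of $\alpha_n$. Hence $x_n=(n+1)/(2n)$. This tends to $1/2$, which is not a solution.

In scheme (9), take $u_1=1$, $\alpha_n=\min\{0.01,n^{-1/3}\}$ and $\theta_n=\min\{0.4,4n^{-2/3}\}$. Theorem III.5 gives $x_n\to0$.

| $n$ | $x_n$ from (2) | $x_n$ from (9) |
|---|---|---|
| 1 | 1.0000 | 1.0000 |
| 2 | 0.7500 | 1.0000 |
| 4 | 0.6250 | 0.6515 |
| 6 | 0.5833 | 0.3470 |
| 8 | 0.5625 | 0.1871 |
| 10 | 0.5500 | 0.1037 |
| 12 | 0.5417 | 0.0602 |
| limit | 0.5 | 0 |

Table 1. Rounded iterates of the two schemes with the same resolvent parameters.

## V. Conclusion

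For the problem class of Witthayarat and Kumam [8], all conditions on the resolvent parameters can be removed by a deterministic method exactly when $C$ has an inner point $p$ and $X_p$ has the Radon–Nikodým property. For sets with a relative interior point, the explicit scheme (9) achieves this with two stored vectors, and with no Lipschitz or boundedness assumption on the bifunction. For the other sets satisfying (R), our scheme needs growing memory. We have not obtained rates of convergence, nor the exact critical decay of $\{r_n\}$ for a given set that fails (R).
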